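# THE TURNPIKE PROPERTY IN LAW FOR DYNAMIC ZERO-SUM GAMES WITH SIMULTANEOUS MOVES AND FADING MEMORY

Claude

*Autonomous unpublished manuscript*

We study discrete-time zero-sum games with finitely many actions, simultaneous and chance moves, and mixed feedback strategies. The stage cost is an arbitrary Lipschitz function of the infinite history of outcomes. No convexity, irreducibility or nondegeneracy is assumed. We prove that for a generic cost optimal play has exactly one stationary law. When the duration of the game is diffuse, as in discounted games with patient players, all approximate equilibria follow this law. For almost every cost in a family of small random perturbations of any given cost, the law is periodic or has positive entropy. If it is also mixing, it is a turnpike for games of fixed duration as well.

## 1. Introduction

Turnpike theorems say that nearly optimal behavior over a long interval depends on the cost function and hardly at all on the boundary data. For zero-sum games with cost $\sum f(x_i,x_{i+1},y_i,y_{i+1})$, Zaslavski [22] showed that this is true for a generic convex-concave $f$. Convexity and concavity supply a stationary saddle point in pure strategies, which a small perturbation turns into a turnpike. The later paper [23] replaces them by other hypotheses that again single out a pure stationary pair.

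A general game has no such pair. The players randomize and react to each other, so a turnpike can only be a probability law. We ask whether a typical game has a turnpike in this sense, and we answer the question for finite action sets and costs with exponentially fading memory.

Let $X$, $Y$, $A$ be finite sets, let $q=\operatorname{Card}(A)\ge 2$, and let $\Delta(\cdot)$ denote the simplex of probability vectors. Fix a map $\Pi:X\times Y\to\Delta(A)$ and a number $\theta\in(0,1)$. A *history* is a point $z=(z_0,z_1,\dots)$ of $\Sigma=A^{\{0,1,\dots\}}$, with the most recent outcome written first. Let $z\wedge z'$ be the length of the longest common prefix of $z$ and $z'$, and put $d(z,z')=\theta^{z\wedge z'}$. Let $\mathfrak L$ be the Banach space of Lipschitz functions on $\Sigma$, with the norm $\|f\|=\max|f|+\operatorname{Lip}f$.

The game starts from a history $z^0$. At stage $t\ge1$ the players, who know all earlier actions and outcomes, simultaneously choose $x\in X$ and $y\in Y$, possibly at random. An outcome $a_t$ is drawn from $\Pi(x,y)$, and the history becomes $z^t=a_tz^{t-1}$. The duration $\tau\ge1$ is an integer random variable with finite mean, independent of the play. The first player pays the second

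$$E\sum_{t\ge1}\omega_tf(z^t),\qquad \omega_t=P(\tau\ge t). \tag{1.1}$$

Every finite stage game with simultaneous, alternating or chance moves has this form. For example, let $X,Y\subset\mathbb R^m$, let the outcome be the pair of actions, and let each player's action be added to a stock that is multiplied by $\theta$ at every stage. Any Lipschitz function of two consecutive pairs of stocks is then a cost in $\mathfrak L$.

**Definition 1.1.** A pair of strategies is *$(f,\tau,\delta)$-good* if neither player can improve (1.1) by more than $\delta$ by a unilateral deviation.

**Definition 1.2.** The duration is *$\delta$-diffuse* if $\sum_{t\ge0}|P(\tau=t+1)-P(\tau=t)|\le\delta$.

Discounting with a factor close to $1$ corresponds to a diffuse duration. So does a final date uniformly distributed in a window of at least $2/\delta$ stages, however remote that window is.

Turnpike theorems for games with randomness are known under structural hypotheses on the game [12, 20]. For finitely many states, the solution of the ergodic Shapley equation is generically unique [1, 11], and generic deterministic alternating games on ergodic graphs have a single optimal cycle [15]. Our state space is infinite, and functions with finite memory are not dense in $\mathfrak L$, so these results do not apply. For one player, generic uniqueness of the optimal stationary law follows from the convexity argument of Mañé [17]. For one player without chance moves, Contreras [7] proved that this law is generically periodic, and Hao, Koval and Li [10] proved prevalence; see also [9]. With two players the long-run value is neither convex nor concave in $f$, and optimal play may remain random under all small perturbations.

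The main obstacle is the set of *ties*, the histories at which the optimal mixed actions can jump. Ties cannot in general be perturbed away (Example 9.1). Optimal play is therefore a chain with infinite memory and discontinuous transition probabilities. Even continuous positive transition probabilities may admit several stationary laws [5]. We show that, for a typical cost, stationary optimal play cannot approach the ties exponentially fast. A coupling argument then leaves only finitely many ergodic optimal laws, and an argument of Sard type leaves one.

## 2. Main results

Let $T$ be the shift, $T(az)=z$, and let $[u]$ be the cylinder of histories beginning with the word $u$. Given $f_0\in\mathfrak L$ and $\eta\in(0,1]$, put

$$f_\xi=f_0+\eta\sum_{|u|\ge1}\xi_u\theta^{|u|}1_{[u]}, \tag{2.1}$$

where the $\xi_u$ are independent and uniform on $[0,1]$. Then $\|f_\xi-f_0\|\le2\eta/(1-\theta)$. Series of this kind were used by Bochi and Zhang [3]. Our family is not compact in $\mathfrak L$, and we do not claim prevalence.

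We write $\nu_t$ for the law of $z^t$, and $W$ for the Kantorovich distance between probability measures on $(\Sigma,d)$.

**THEOREM 2.1.** *Let $f_0\in\mathfrak L$ and $\eta\in(0,1]$. For almost every $\xi$, the cost $f=f_\xi$ has an ergodic $T$-invariant measure $\mu_f$ and an integer $p\ge1$ with the following properties.*

(1) *Either $\mu_f$ is carried by a periodic orbit of period $p$, or it has positive entropy. It is mixing if and only if $p=1$.*

(2) *For every $\epsilon>0$ there are a neighborhood $U$ of $f$ in $\mathfrak L$, a number $\delta>0$ and an integer $n_0\ge p$ such that, for every $g\in U$, every initial history, every $\delta$-diffuse $\tau$ and every $(g,\tau,\delta)$-good pair,*

$$W\Big(\frac1p\sum_{j=0}^{p-1}\nu_{t-j},\ \mu_f\Big)\le\epsilon \tag{2.2}$$

*at all stages $t\ge n_0$ with $\omega_t\ge\epsilon$.*

(3) *If $p=1$, then $U,\delta,n_0$ can be chosen so that, in addition, for every fixed duration $\tau=n$, every $g\in U$ and every $(g,n,\delta)$-good pair, $W(\nu_t,\mu_f)\le\epsilon$ for all $t\in[n_0,n-n_0]$.*

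For fixed duration and $p>1$, the corresponding assertion fails on a nonempty open set of costs (Example 9.2). We leave open whether a weaker, time-averaged version holds in that case.

The long-run value $\lambda(f)$, biases and optimal invariant measures are defined in Section 3.

**THEOREM 2.2.** *There is a dense $G_\delta$ set $\mathfrak F\subset\mathfrak L$, containing almost every member of each family (2.1), such that every $f\in\mathfrak F$ has the following properties.*

(1) *It has exactly one bias, up to an additive constant, and exactly one optimal invariant measure $\mu_f$.*

(2) *For every $\epsilon>0$ there are a neighborhood $U$ of $f$, a number $\delta>0$ and an integer $n_0$ such that, for every $g\in U$, every initial history, every $\delta$-diffuse $\tau$ and every $(g,\tau,\delta)$-good pair,*

$$E\,W\Big(\frac1{n_0}\sum_{j=0}^{n_0-1}\delta_{z^{t-j}},\ \mu_f\Big)\le\epsilon \tag{2.3}$$

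*at all stages $t\ge n_0$ with $\omega_t\ge\epsilon$.*

(3) $\lambda(g)=\lambda(f)+\int(g-f)\,d\mu_f+o(\|g-f\|)$ *as $g\to f$.*

## 3. Definitions and notations

Write $z|_n$ for the prefix of $z$ of length $n$, and $\operatorname{osc}=\max-\min$. Fix $z_\circ\in\Sigma$ and put $u^*=uz_\circ$. The points $u^*$ form a countable dense set $\Sigma_0$. A *cycle* is a periodic orbit $\mathcal O$ of $T$, and $\mu_{\mathcal O}$ is its uniform measure.

Extend $\Pi$ bilinearly to $\Delta(X)\times\Delta(Y)$. For $b\in\mathbb R^A$ set

$$\operatorname{val}b=\min_\alpha\max_\beta\langle\Pi(\alpha,\beta),b\rangle,$$
$$\operatorname{gap}(b;\alpha,\beta)=\max_{\beta'}\langle\Pi(\alpha,\beta'),b\rangle-\min_{\alpha'}\langle\Pi(\alpha',\beta),b\rangle .$$

A pair is *optimal for $b$* if its gap is zero. The Shapley operator [19] is

$$(\Psi_fv)(z)=\operatorname{val}\big((f+v)(az)\big)_{a\in A}.$$

It is monotone, commutes with the addition of constants, and is nonexpansive for $\operatorname{osc}$. Also $\operatorname{Lip}\Psi_fv\le\theta(\operatorname{Lip}f+\operatorname{Lip}v)$. By Schauder's theorem there are $V\in\mathfrak L$ and $\lambda(f)\in\mathbb R$ with

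$$\Psi_fV=V+\lambda(f). \tag{3.1}$$

Such a $V$ is a *bias*. Unless stated otherwise we normalize it by $V(z_\circ)=0$. The number $\lambda(f)$ is unique. It is monotone and $1$-Lipschitz in $f$ for the uniform norm, and $\lambda(f+c)=\lambda(f)+c$.

We always work with a bounded set of costs. Fix $L$ such that $\{v:\operatorname{Lip}v\le L\}$ is invariant under $\Psi_g$, and contains all biases of $g$, for every $g$ within distance $1$ of that set.

Given $f$ and a bias $V$, put

$$B(z)=\big((f+V)(az)\big)_{a\in A},\qquad \Gamma_e(z)=\operatorname{conv}\{\Pi(\alpha,\beta):\operatorname{gap}(B(z);\alpha,\beta)\le e\},$$

and $\Gamma=\Gamma_0$. A *process* is a random sequence $z^t=a_tz^{t-1}$. It is *$e$-optimal* if the conditional law of $a_t$ given the past lies in $\Gamma_e(z^{t-1})$ for every $t$. It is *optimal* if this holds with $e=0$.

Let $\mathcal A$ be the set of probability measures on $\Sigma$ under which the conditional law of $z_0$ given $Tz$ lies in $\Gamma(Tz)$. Equivalently, $\mathcal A$ consists of the measures

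$$\int\sum_a\Pi_a(\alpha,\beta)\,\delta_{az}\;dm(z,\alpha,\beta), \tag{3.2}$$

where $m$ is a probability measure on the compact set $\{\operatorname{gap}(B(z);\alpha,\beta)=0\}$. Thus $\mathcal A$ is compact and convex. The laws at time $N$ of optimal processes form the set $\mathcal A_N=\{\nu:T^j\nu\in\mathcal A,\ 0\le j<N\}$. Passing to the limit in (3.2) gives the following fact.

**(P)** Fix $N$. If the expected gaps with respect to $B$ at the stages $t-N+1,\dots,t$ are small enough, then $\nu_t$ is as close to $\mathcal A_N$ as we wish.

The $T$-invariant members of $\mathcal A$ are the *optimal invariant measures*. They form a nonempty compact convex set $\mathcal M$. It contains every limit, as $N\to\infty$, of averages $N^{-1}\sum_{t=1}^N\nu_t$ of optimal processes. Conditioning on an invariant set preserves $\mathcal M$, so its extreme points are ergodic.

The pairs $(\xi,V)$, with $V$ a bias of $f_\xi$, form a compact set for the product and uniform topologies. All events below are obtained by countable operations from projections of $\sigma$-compact sets. Hence they are Borel, and Fubini's theorem applies to them.

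## 4. Preliminary results

If $(\alpha,\beta)$ is optimal for $b$ and $(\alpha',\beta')$ is optimal for $b'$, then

$$\langle\Pi(\alpha',\beta),b'-b\rangle\le\operatorname{val}b'-\operatorname{val}b\le\langle\Pi(\alpha,\beta'),b'-b\rangle. \tag{4.1}$$

Both $(\alpha',\beta)$ and $(\alpha,\beta')$ have gap at most $\operatorname{osc}(b'-b)$ for $b$.

Let $\mathcal D$ be the closure of the set of $b$ whose optimal pairs produce more than one outcome law. It is invariant under the addition of constants. Put

$$\rho(z)=\min\{1,\operatorname{dist}(B(z),\mathcal D)\}.$$

The *ties* are the zeros of $\rho$. The first assertion below is essentially known [14].

**PROPOSITION 4.1.** *The set $\mathcal D$ lies in the zero set of a nonzero polynomial. There are $C,\chi>0$ such that*

$$\rho(z)\operatorname{diam}\Gamma_e(z)\le Ce^\chi\qquad(z\in\Sigma,\ e\ge0). \tag{4.2}$$

*Proof.* The set of optimal pairs depends upper semicontinuously on $b$, hence continuously at a residual set of points [8]. Let $b$ be such a point, let $(\alpha,\beta)$ be optimal for it, and let $c\in\mathbb R^A$. Choose pairs optimal for $b+sc$ that tend to $(\alpha,\beta)$ as $s\downarrow0$. By (4.1), the derivative of $\operatorname{val}$ in the direction $c$ equals $\langle\Pi(\alpha,\beta),c\rangle$. So the optimal outcome law at $b$ is unique. The set where uniqueness fails is therefore semialgebraic and meager, which proves the first assertion.

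On a bounded set of vectors $b$, consider the continuous semialgebraic function

$$\min\{1,\operatorname{dist}(b,\mathcal D)\}\,|\Pi(\alpha,\beta)-\Pi(\alpha',\beta')|.$$

It vanishes wherever $\operatorname{gap}(b;\alpha,\beta)+\operatorname{gap}(b;\alpha',\beta')$ vanishes. The Łojasiewicz inequality [4, Corollary 2.6.7] gives (4.2). □

**PROPOSITION 4.2.** *Let $g\in\mathfrak L$, $\lambda'\in\mathbb R$ and $v_{t-1}=\Psi_gv_t-\lambda'$ for $1\le t\le n$. Put $D_t=v_t-V$ and $h=g-f-\lambda'+\lambda(f)$, and let*

$$e\ge\operatorname{Lip}(g-f)+\max_t\operatorname{osc}D_t.$$

*From every history there start two $e$-optimal processes along which $D_t(z^t)+\sum_{s=1}^th(z^s)$, $0\le t\le n$, is a submartingale and a supermartingale, respectively.*

*Proof.* At each stage apply (4.1) to $b=B(z^{t-1})$ and $b'=((g+v_t)(az^{t-1}))_a$. Use the pair $(\alpha,\beta')$ for the first process and $(\alpha',\beta)$ for the second. □

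Call a history $z$ *tame* if some optimal process starting at $z$ almost surely satisfies

$$\rho(z^t)>0\ \text{ for all }t\ge0,\qquad t^{-1}\log\rho(z^t)\to0. \tag{4.3}$$

By (4.2), it is then the only optimal process from $z$. Denote the law of its outcomes $(a_t)_{t\ge1}$ by $P_z$. Put $n(e)=\lceil2\log e/\log\theta\rceil$ and $n(0)=\infty$.

**PROPOSITION 4.3.** *Let $z$ be tame and $\epsilon>0$. There are a cylinder $Q\ni z$ and $e_0\in(0,1)$ with the following properties.*

(a) *For every optimal process starting in $Q$, the law of $(a_t)_{t\ge1}$ differs from $P_z$ by at most $\epsilon$ on every event.*

(b) *In Proposition 4.2, if $0<e\le e_0$, $n\ge n(e)$ and $\operatorname{Lip}v_t\le L$ for all $t$, then the oscillation of $D_0$ on $Q$ is at most $\epsilon e$.*

*Proof.* Let $r=\operatorname{diam}Q$. Take an $e$-optimal process starting in $Q$, and couple it maximally, stage by stage, with the optimal process $(z^t)$ from $z$. While the outcomes agree, the histories at time $t$ are within $r\theta^t$. By (4.2), the conditional probability of separation at the next stage is at most

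$$s_t=C(e+r\theta^t)^\chi/\rho(z^t).$$

Stop just before the partial sums of the $s_t$ exceed $\kappa>0$. This shows that the probability of separation within $n(e)$ stages is at most

$$\kappa+P_z\Big(\sum_{t<n(e)}s_t>\kappa\Big).$$

By (4.3), the sum tends to zero almost surely as $e,r\to0$. So the probability of separation tends to zero, and the case $e=0$ gives (a).

For (b), start the submartingale process at $z'\in Q$ and the supermartingale process at $z''\in Q$. Couple both with $(z^t)$ as above. Stop at the first separation or at time $n(e)$, whichever comes first. Optional stopping gives

$$D_0(z')-D_0(z'')\le\frac{er}{1-\theta}+e\,P(\text{separation})+2Le^2.$$

This is at most $\epsilon e$ when $r$ and $e_0$ are small. □

## 5. The uniqueness of the bias

In Sections 5–7 we fix $f_0$ and $\eta$ and write $f=f_\xi$. The letter $C$ denotes constants independent of $\xi$. If $V,V'$ are biases of $f,f'$ and $D=V'-V$, then

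$$\min_a(D+f'-f)(az)\le D(z)+\lambda(f')-\lambda(f)\le\max_a(D+f'-f)(az). \tag{5.1}$$

**PROPOSITION 5.1.** *Almost surely the bias is unique.*

*Proof.* Fix $n$. By Rademacher's theorem, $\lambda$ is almost surely differentiable in the variables $\xi_u$ with $|u|=n$. Increasing all of them equally adds a constant to $f$. Hence $\partial\lambda/\partial\xi_u>0$ for some such $u$.

Fix a word $u$ of length $n$, a point $y\in\Sigma_0$, and all variables except $s=\xi_u$. Let $I(s)\subset[-L,L]$ be the set of values of $V(y)-V(u^*)$ over all biases.

Suppose that $s<s'$ and $\lambda(s)<\lambda(s')$. Apply the right inequality in (5.1) at a maximum point of $D$. It yields a point of $[u]$ at which $D\ge\max D-\theta^n$. Thus $D(u^*)\ge\max D-r$, where $r=(2L+1)\theta^n$, and

$$\sup I(s')\le\inf I(s)+r.$$

Consider the parameters $s$ at which the derivative of $\lambda$ is positive and $\operatorname{diam}I(s)\ge2r$. From each such parameter to any larger one, $\sup I$ drops by at least $r$. So there are only finitely many of them.

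Consequently, almost surely, for every $n$ there is a word $u$ of length $n$ such that $\operatorname{diam}I<2r$ for all $y\in\Sigma_0$. The difference of two biases then has oscillation at most $4(2L+1)\theta^n$ for every $n$. □

**PROPOSITION 5.2.** *Almost surely, no cycle $\mathcal O$ with $\mu_{\mathcal O}\in\mathcal M$ contains a tie.*

*Proof.* Fix a cycle $\mathcal O$ of period $P$, a point $o\in\mathcal O$, and the letter $\bar a$ with $\bar ao\in\mathcal O$. Let $E$ be the set of $\xi$ for which the bias is unique and $\mu_{\mathcal O}\in\mathcal M$. On $E$ we have $\lambda(f)=\int f\,d\mu_{\mathcal O}$. After removing a null set from $E$, we may assume that all partial derivatives of these two functions of $\xi$ exist and agree on $E$.

Let $h=\sum_{a\ne\bar a}1_{[a\,o|_P]}$, which vanishes on $\mathcal O$. It suffices to show that, on each line of costs $f^s=f+sh$, the point $o$ is a tie for only finitely many parameters in $E$.

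Let $s<s'$ be parameters in $E$, with biases $V,V'$. We claim that $V'-V$ is minimal at $\bar ao$. Take a cylinder $Q\ni\bar ao$ and $r>0$, and let $V''$ be a bias of $f''=f^{s'}-r1_Q$. Since $\mu_{\mathcal O}(Q)>0$, we have $\lambda(f'')<\lambda(f^{s'})=\lambda(f^s)$. Apply the left inequality in (5.1) at a minimum point of $V''-V$. It yields a point of $Q$ at which $V''-V$ is within $r$ of its minimum. As $r\to0$, uniqueness of the bias gives $V''\to V'$. Shrinking $Q$ proves the claim.

Let $b(s)$ be the vector $B(o)$ for the cost $f^s$, normalized by $b_{\bar a}(s)=0$. By the claim,

$$b_a(s')>b_a(s)\qquad(a\ne\bar a). \tag{5.2}$$

Also $\operatorname{val}b(s)=0$ for $s$ in $E$. Discard the least and the greatest parameter in $E$, if they exist. For the others, (5.2) and monotonicity show that $\operatorname{val}=0$ near $b(s)$ in the hyperplane $\{b_{\bar a}=0\}$.

Suppose that $b(s)\in\mathcal D$ for infinitely many of these $s$. Each such $b(s)$ is a limit of vectors in the hyperplane that have an optimal pair with outcome law different from $\delta_{\bar a}$. There are only finitely many possible supports. So we can find $s<s'$ and vectors $b,b'$ close to $b(s),b(s')$ that have such pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ with the same supports. Then $\Pi(\alpha',\beta)\ne\delta_{\bar a}$. Now (4.1) and (5.2) give

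$$0=\operatorname{val}b'-\operatorname{val}b\ge\langle\Pi(\alpha',\beta),b'-b\rangle>0,$$

a contradiction. □

## 6. Preliminary lemmas on ties

The bias depends on $\xi$ in a nonlinear and nonlocal way. Its increments between nearby histories, however, are nearly linear in $f$.

**LEMMA 6.1.** *For each integer $M\ge1$ there is a finite family $\mathcal R$ of operators*

$$(R\varphi)_a(z)=\varphi(az)+\sum_{1\le|w|\le M}r_{a,w}\,\varphi(waz),\qquad r_{a,w}\ge0,\quad\sum_{|w|=k}r_{a,w}=1\ \ (1\le k\le M),$$

*with the following property. For every $\xi$ and every bias, $\Sigma$ is a finite union of closed sets, called classes, and for each class there is $R\in\mathcal R$ such that*

$$|B(z')-B(z)-Rf(z')+Rf(z)|\le C\theta^Md(z,z') \tag{6.1}$$

*for all $z,z'$ in the class. The constant $C$ does not depend on $M$.*

*Proof.* Cover $\Delta(X)\times\Delta(Y)$ by finitely many closed cells of diameter at most $\theta^M$, and pick a pair in each cell. Assign a cell to every word $w$ with $1\le|w|\le M$. The corresponding class consists of those $z$ for which every $B(wz)$ has an optimal pair in the cell assigned to $w$.

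Let $\gamma^w$ be the outcome law of the pair picked in that cell. For $z,z'$ in the class, (3.1) and (4.1) give

$$V(wz')-V(wz)=\sum_a\gamma^w_a\big[(f+V)(awz')-(f+V)(awz)\big]+O\big(\theta^{M+|w|}d(z,z')\big).$$

Substitute this $M$ times into $B_a(z')-B_a(z)$. The errors form a geometric series, and the remaining increments of $V$ are at most $L\theta^{M+1}d(z,z')$. □

A *rule* is a map $\psi:A^{l+1}\to A^M$, for some $l\ge0$, such that the first letter of $\psi(w)$ differs from the last letter of $w$. For $j\ge l$ it defines the cylinder

$$H_j(z)=[z_0\dots z_{j-1}\,\psi(z_{j-l}\dots z_j)],$$

which branches off from $z$ at level $j$. For a class $Z$ put $Z_n=\{z\in Z:\rho(z)\le\theta^{3n}\}$. The next lemma says that $Z_n$ has holes at most levels. It is a form of mean porosity (compare [13]).

**LEMMA 6.2.** *For every $c>0$ there is $M$ such that almost surely the following holds for every rule and all large $n$. Let $Z$ be a class and $z\in Z_n$, and suppose that $z|_n$ has no period $k\le M$. Then $H_j(z)$ meets $Z_n$ for fewer than $cn$ levels $j\in[n,2n)$.*

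*Proof.* There are countably many rules, so fix one. Suppose that the conclusion fails for some $n\ge\max\{l,M\}$. Record the following data:

- the word $z|_{3n}$;
- a set $J$ of at least $cn$ levels at which $H_j(z)$ meets $Z_n$;
- the operator $R$ of the class;
- a point $b$ of a fixed $\theta^{3n}$-net with $|b-B(z)|\le\theta^{3n}$.

There are at most $\operatorname{Card}(\mathcal R)K^n$ possible records, with $K$ independent of $M$.

Put $y=(z|_{3n})^*$, and put $y_j=u^*$ where $[u]=H_j(z)$. The Lipschitz constant of $Rf$ is bounded independently of $M$. Apply (6.1) to $z$ and a point of $H_j(z)\cap Z_n$. We obtain

$$\operatorname{dist}\big(b+Rf(y_j)-Rf(y),\ \mathcal D\big)\le C\theta^{j+M},\qquad j\in J. \tag{6.2}$$

We bound the probability of (6.2) for a fixed record. Consider the words $u(a,j)=a\,y_j|_{j+1}$, with $a\in A$ and $j\in J$. The function $f$ enters (6.2) through its values at points $wa'y'$, where $0\le|w|\le M$ and $y'$ is $y$ or one of the $y_i$. If such a point with $|w|\ge1$ belonged to $[u(a,j)]$, then $z|_n$ would have period $|w|$. If $w$ is empty, the point belongs to $[u(a,j)]$ exactly when $a'=a$ and $y'=y_j$. So $\xi_{u(a,j)}$ affects only coordinate $a$ of the $j$th vector in (6.2).

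Condition on all the other variables. The vectors in (6.2) are then independent, and the $j$th is uniform on a cube of side $\eta\theta^{j+2}$. The $r$-neighborhood of an algebraic hypersurface fills at most a fraction $Cr/s$ of any cube of side $s$, where $C$ depends only on the degree and the dimension [21]. By Proposition 4.1, the probability of (6.2) is at most $(C\theta^M)^{\operatorname{Card}(J)}$.

Choose $M$ so that $K(C\theta^M)^c<1$, and apply the Borel–Cantelli lemma. □

**LEMMA 6.3.** *Almost surely, for every ergodic invariant measure $\mu$ of positive entropy, the stationary process with marginal $\mu$ satisfies (4.3) with probability one.*

*Proof.* Assume the conclusion of Lemma 6.2 for all rational $c>0$. Extend the stationary process to $t\in\mathbb Z$. Its entropy is $H(a_0\mid a_1,a_2,\dots)>0$. Hence there is a rational $c>0$ such that, with probability at least $4c$, the conditional law of $a_0$ given $a_1,a_2,\dots$ is not a point mass. Take $M$ from Lemma 6.2.

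Let $\pi_j$ be the conditional law of the word $a_0a_{-1}\dots a_{1-M}$ given $a_1,\dots,a_j$. By martingale convergence, $\pi_j\to\pi_\infty$ almost surely. With probability at least $4c$, the law $\pi_\infty$ charges a word whose first letter is not $a_0$. Choose such a word measurably in $(a_0,a_1,\dots)$, and approximate this choice by a function of finitely many letters. We obtain a rule $\psi$, a number $\kappa\in(0,1)$ and an integer $j_0$ such that the event

$$G=\{\pi_j(\psi(a_l\dots a_0))\ge\kappa\ \text{ for all }j\ge j_0\}$$

has probability greater than $3c$.

Call a level $j$ *heavy* for $z$ if $\mu(H_j(z))\ge\kappa\,\mu[z|_j]$. Let $S_n$ be the set of $z$ that have at least $3cn$ heavy levels in $[n,2n)$ and whose prefix $z|_n$ has no period $k\le M$. Fix $\sigma\in(0,1/2)$ and put $n_t=\lfloor\sigma t\rfloor$. If $G$ occurs at time $t-j$ and $j\ge j_0$, then $j$ is heavy for $z^t$. Apply the ergodic theorem to $G$ and to the events $\{a_0\ne a_k\}$, $k\le M$, all of which have positive probability. It follows that almost surely

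$$z^t\in S_{n_t}\quad\text{for all large }t. \tag{6.3}$$

Let $Z$ be a class, let $n$ be large, and put $F=Z_n\cap S_n$. Every $z\in F$ has at least $2cn$ heavy levels at which $H_j(z)\cap F=\emptyset$. At least $2cn/M$ of them lie in one residue class modulo $M$.

Fix a residue class and list its elements in $[n,2n+M)$ as $j_1<\dots<j_m$. Let $w$ be a prefix of length $j_m$ of a point of $F$, with $\mu[w]>0$. Let $\varpi_i(w)$ be the conditional $\mu$-probability, given the prefix $w|_{j_i}$, that the prefix of length $j_{i+1}$ extends to a point of $F$. Summing over one block at a time gives

$$\sum_w\frac{\mu[w]}{\varpi_1(w)\cdots\varpi_{m-1}(w)}\le1.$$

At a heavy level whose cylinder misses $F$ we have $\varpi_i\le1-\kappa$. Adding over the $M$ residue classes, we get

$$\mu(Z_n\cap S_n)\le M(1-\kappa)^{2cn/M}.$$

There are finitely many classes $Z$. By (6.3) and the Borel–Cantelli lemma, almost surely $\rho(z^t)>\theta^{3\sigma t}$ for all large $t$. Since $\sigma$ is arbitrary, $t^{-1}\log\rho(z^t)\to0$. Recurrence now gives $\mu\{\rho=0\}=0$. □

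We turn to zero entropy. We encode a cycle by its Burrows–Wheeler transform [6]. The idea that low entropy forces this transform to have few runs is taken from [16].

**LEMMA 6.4.** *Almost surely there is no infinite minimal set of zero topological entropy on which $f+V-V\circ T=\lambda(f)$.*

*Proof.* Let $\mathcal O$ be a cycle of period $P\ge2$, ordered lexicographically. Write the inverse of $T$ on $\mathcal O$ as $Fy=\ell(y)y$, where $\ell(y)\in A$. A *link* is a pair of neighbors $y<y'$ in this order, and its *depth* is $y\wedge y'$. A link is a *break* if $\ell(y)\ne\ell(y')$. Let $r$ be the number of breaks.

The letters $\ell(y)$, listed in the order of $\mathcal O$, determine $\mathcal O$. Indeed, they determine the first letters of the points, and $F$ preserves order on each set $\{\ell=a\}$. So there are at most $\binom{P-1}{r}q^{r+1}$ cycles with given $P$ and $r$.

If a link is not a break, then $F$ maps it to a link whose depth is greater by one. The $P-1$ links therefore split into $r$ chains, each ending in a break. Let $m_k$ and $n_k$ be the first and last depths in the $k$th chain. Then

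$$\sum_{k=1}^r(n_k-m_k)=P-1-r. \tag{6.4}$$

For a function $\varphi$, let $\Phi$ solve $\Phi-\Phi\circ T=\varphi-\int\varphi\,d\mu_{\mathcal O}$ on $\mathcal O$. Let $J_k\varphi$ be the jump of $\Phi$ across the $k$th break. Call $\mathcal O$ *flat* if $|J_kf|\le C_0\theta^{n_k}$ for all $k$, where $C_0$ is a constant to be fixed below. We claim that

$$\operatorname{Prob}(\mathcal O\text{ is flat})\le P\,C^r\theta^{P-1-r}. \tag{6.5}$$

Take the upper point of the first link in the $k$th chain. Let $h_k$ be the indicator of the histories whose prefix of length $m_k+1$ is lexicographically at least the corresponding prefix of that point. On $\mathcal O$, the function $h_k$ jumps only across that link.

The matrix $(J_ih_k)$ is invertible. To see this, let $h=\sum c_kh_k$. The jumps of the corresponding $\Phi$ are constant along each chain. If all $J_ih$ vanish, then $\Phi$ is constant, so $h$ is constant on $\mathcal O$ and all $c_k$ vanish.

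Each entry $J_ih_k$ is an integer minus $t_i\int h_k\,d\mu_{\mathcal O}$, with $t_i\in\mathbb Z$ independent of $k$. The matrix thus differs from an integer matrix by a matrix of rank at most one with entries in $P^{-1}\mathbb Z$. Its determinant lies in $P^{-1}\mathbb Z$ and has modulus at least $1/P$.

The function $h_k$ is a sum of cylinder indicators, with at most $q$ of each length up to $m_k+1$. Written in terms of the functions $\eta\theta^{|u|}1_{[u]}$, it has coefficients of total size at most $C\theta^{-m_k}$. By multilinearity of the determinant, there are words $u_1,\dots,u_r$ such that

$$\Big|\det\Big(\frac{\partial J_if}{\partial\xi_{u_k}}\Big)\Big|\ge P^{-1}\prod_kC^{-1}\theta^{m_k}.$$

Condition on the other variables. Flatness confines $(J_kf)_k$ to a box of volume $\prod_k2C_0\theta^{n_k}$. Together with (6.4), this proves (6.5).

By the count of cycles and the Borel–Cantelli lemma, there is $\kappa>0$ such that almost surely only finitely many flat cycles satisfy $r\le\kappa P$.

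Suppose now that $\Lambda$ is a set as in the statement. Given $n$, take the first repetition of a prefix of length $n$ along an orbit in $\Lambda$. This gives $z\in\Lambda$ and $P$ with

$$z\wedge T^Pz\ge n,\qquad T^iz\wedge T^jz<n\quad(0\le i<j<P).$$

The periodic point $y=(z|_P)^\infty$ satisfies $T^iy\wedge T^iz\ge n+P-i$. Hence its cycle $\mathcal O_n$ has period $P$, and $d(T^iy,T^jy)=d(T^iz,T^jz)>\theta^n$ for $0\le i<j<P$. Moreover,

$$\sum_{i<P}|f(T^iy)-f(T^iz)|\le C\theta^n,\qquad P\Big|\int f\,d\mu_{\mathcal O_n}-\lambda(f)\Big|\le C\theta^n.$$

Since $\operatorname{Lip}V\le L$, the cycle $\mathcal O_n$ is flat for a constant $C_0$ independent of $\xi$, $\Lambda$ and $n$. Also $P\to\infty$, because $\Lambda$ contains no cycle.

Along a subsequence, $\mu_{\mathcal O_n}$ tends to an invariant measure $\mu$ on $\Lambda$. For any $k$, at most $q^k$ links have depth less than $k$. Every other break lies inside a cylinder $[w]$ with $|w|=k$, and at one of its ends $\ell$ differs from its most frequent value on that cylinder. Therefore, along the subsequence,

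$$\limsup\frac rP\le2\sum_{|w|=k}\big(\mu[w]-\max_a\mu[aw]\big).$$

Since $\mu$ has zero entropy, the right side tends to zero as $k\to\infty$. So $r/P\to0$, a contradiction. □

**LEMMA 6.5.** *Almost surely, for every ergodic $\mu\in\mathcal M$, $\mu$-almost every history is tame. If $\mu$ has zero entropy, it is carried by a cycle.*

*Proof.* For positive entropy, condition the stationary process on $z^0$ and use Lemma 6.3.

Let $\mu$ have zero entropy. Then $Tz$ determines $z_0$ almost surely, so $\delta_{z_0}\in\Gamma(Tz)$. This condition is closed and hence holds on $\Lambda=\operatorname{supp}\mu$. In particular, $f+V-V\circ T=\lambda(f)$ on $\Lambda$.

If $az$ and $a'z$ lie in $\Lambda$ with $a\ne a'$, then $z$ is a tie. An ergodic measure of positive entropy on $\Lambda$ would charge the set of such $z$, contrary to Lemma 6.3. So $\Lambda$ has zero topological entropy. By Lemma 6.4 it contains a cycle $\mathcal O$, and $\mu_{\mathcal O}\in\mathcal M$.

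By Proposition 5.2, the points of $\mathcal O$ are tame. By Proposition 4.3(a), an optimal process that starts near $\mathcal O$ repeats the outcomes of $\mathcal O$ forever with positive probability. Since $\mathcal O\subset\operatorname{supp}\mu$ and $\mu$ is ergodic, $\mu=\mu_{\mathcal O}$. □

## 7. Preliminary lemmas on uniqueness and attraction

**LEMMA 7.1.** *Almost surely $\mathcal M$ has finitely many ergodic members, and they are carried by pairwise disjoint open sets.*

*Proof.* Let $\mu\in\mathcal M$ be ergodic. For $\mu$-almost every $z$, the history $z$ is tame and the empirical measures of the process from $z$ tend to $\mu$ almost surely. Call such a point *$\mu$-typical*.

Let $U_\mu$ be the union of the cylinders given by Proposition 4.3, with $\epsilon=1/4$, at all $\mu$-typical points. Convergence of empirical measures depends only on the outcomes. So along every optimal process starting in $U_\mu$, they tend to $\mu$ with probability at least $3/4$. The open sets $U_\mu$ are therefore disjoint, and $\mu(U_\mu)=1$. In particular, there are countably many ergodic members. By Choquet's theorem, every member of $\mathcal M$ is a countable convex combination of them.

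Suppose that distinct ergodic members $\mu_k$ tend to $\nu\in\mathcal M$. Then $\nu(U_\mu)>0$ for some ergodic $\mu\in\mathcal M$. Hence $\mu_k(U_\mu)>0$, and so $\mu_k=\mu$, for all large $k$. This is a contradiction. □

**LEMMA 7.2.** *Almost surely $\mathcal M$ consists of one measure.*

*Proof.* Assume the conclusions obtained so far, and let $\mu_1,\dots,\mu_k$ be the ergodic members of $\mathcal M$. Suppose that $k\ge2$. We show that the bias then reacts infinitely fast to perturbations of $f$.

Choose a $\mu_i$-typical point $\zeta_i$ for each $i$. Choose $y_i\in\Sigma_0$ in the cylinder given by Proposition 4.3 at $\zeta_i$ with $\epsilon=1/4$. For $i<k$ choose a cylinder $[u_i]\subset U_{\mu_i}$ with $\mu_i[u_i]>0$. Put

$$h_s=\sum_{i<k}s_i1_{[u_i]}\quad(s\in\mathbb R^{k-1}),\qquad\Phi(v)=\big(v(y_i)-v(y_k)\big)_{i<k}.$$

We claim that, for any biases $V_s$ of $f+h_s$,

$$\frac{|\Phi(V_s)-\Phi(V)|}{|s|}\to\infty\qquad\text{as }s\to0. \tag{7.1}$$

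It suffices to prove this along a subsequence of any given sequence $s\to0$. Add a constant to $V_s$ so that $D_s=V_s-V$ has minimum zero, and put

$$e_s=\max D_s+\sum_{i<k}|s_i|\theta^{-|u_i|}.$$

Uniqueness of $V$ gives $e_s\to0$. Pass to a subsequence along which $s/e_s\to\sigma$, $(\lambda(f+h_s)-\lambda(f))/e_s\to\ell$, and $D_s/e_s$ converges on a countable dense subset of the set of tame histories. Following Barles and Perthame [2], put

$$\overline D(z)=\limsup_{s\to0,\ z'\to z}\frac{D_s(z')}{e_s},\qquad\underline D(z)=\liminf_{s\to0,\ z'\to z}\frac{D_s(z')}{e_s}.$$

These functions take values in $[0,1]$ and are upper and lower semicontinuous, respectively. By Proposition 4.3(b), applied with $v_t=V_s$, they agree at every tame history. Passing to the limit in (4.1) gives

$$\overline D(z)+\ell\le\max_{\gamma\in\Gamma(z)}\sum_a\gamma_a(\overline D+h_\sigma)(az),\qquad
\underline D(z)+\ell\ge\min_{\gamma\in\Gamma(z)}\sum_a\gamma_a(\underline D+h_\sigma)(az). \tag{7.2}$$

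For $\mu_i$-almost every $z$, the set $\Gamma(z)$ consists of the transition law of $\mu_i$ alone. Integrating (7.2), we get $\ell=\int h_\sigma\,d\mu_i$ for every $i$. The case $i=k$ gives $\ell=0$, and the other cases give $\sigma=0$. Thus

$$|s|=o(e_s),\qquad\max\overline D=1,\qquad\min\underline D=0.$$

By (7.2), some optimal process stays forever in the closed set $\{\overline D=1\}$. This set therefore carries a member of $\mathcal M$, and hence some $\mu_i$. Since $\mu_i$-almost every history is tame, $\int\underline D\,d\mu_i=1$.

Along the process from $\zeta_i$, the sequence $\underline D(z^t)$ is a supermartingale by (7.2). Averaging over $t$ and using lower semicontinuity, we get $\underline D(\zeta_i)\ge\int\underline D\,d\mu_i=1$. In the same way, $\overline D(\zeta_j)=0$ for some $j$. By the choice of $y_i$ and $y_j$,

$$D_s(y_i)-D_s(y_j)\ge\big(\tfrac12-o(1)\big)e_s.$$

This proves (7.1).

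There are countably many choices of $k$, the $u_i$ and the $y_i$. Fix one, and fix all variables other than the $\xi_{u_i}$. Let $E\subset\mathbb R^{k-1}$ be the set of parameters at which the bias is unique and (7.1) holds. Split $E$ into countably many pieces on each of which the map from the parameter to $\Phi(V)\in\mathbb R^{k-1}$ does not decrease distances. On the image of each piece the inverse map is Lipschitz, and by (7.1) its derivative relative to that image is zero. By the area formula, each piece is null. Fubini's theorem completes the proof. □

For the rest of this section, let $f$ satisfy the conclusions of Proposition 5.1 and Lemmas 6.5 and 7.2. Write $\mathcal M=\{\mu\}$, and fix a tame history $\zeta\in\operatorname{supp}\mu$.

**LEMMA 7.3.** *The tail field of the stationary process has a finite number $p$ of atoms. There are measures $\mu^i$, $i\in\mathbb Z/p\mathbb Z$, with $T\mu^i=\mu^{i-1}$ and with average $\mu$, such that*

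$$\sup_{\nu\in\mathcal A_N}W\big(\nu,\operatorname{conv}\{\mu^i\}\big)\to0\qquad\text{as }N\to\infty.$$

*Proof.* For a stationary process with finitely many values, the future and past tail fields coincide modulo null sets [18]. Hence for a future tail event $G$, the conditional probability $P(G\mid z^0)$ takes only the values $0$ and $1$. By Proposition 4.3(a) with $\epsilon=1/4$, it is almost surely constant on a cylinder $Q\ni\zeta$ that does not depend on $G$. So the event $\{z^0\in Q\}$ lies in one atom of the tail field. By ergodicity, the field consists of finitely many atoms, which the shift permutes cyclically. Let $\mu^i$ be the law of $z^i$ conditioned on the atom just found.

Let $Q'\subset Q$ be a cylinder containing $\zeta$. By the reverse martingale theorem, $P(z^0\in Q'\mid a_t,a_{t+1},\dots)$ tends in $L^1$ to a multiple of the indicator of that atom. So the distance between $\mu^t$ and the law of $z^t$ given $z^0\in Q'$ tends to zero.

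Now fix $\epsilon>0$. By Proposition 4.3(a), we can choose $Q'$ and $t_0$ so that $W(\nu_t,\mu^t)\le\epsilon$ for all $t\ge t_0$ and every optimal process starting in $Q'$.

Since $\mathcal M=\{\mu\}$, there is $N_1$ such that every optimal process visits $Q'$ within $N_1$ stages with probability at least $\mu(Q')/2$. Iterating, there is $N_2$ such that it visits $Q'$ within $N_2$ stages with probability at least $1-\epsilon$. Condition on the first visit. For $N\ge N_2+t_0$, the supremum in the statement is then at most $2\epsilon$. □

**LEMMA 7.4.** *If $p=1$, then $\operatorname{osc}(\Psi_f^nv-V)\to0$ uniformly on $\{v:\operatorname{Lip}v\le L\}$.*

*Proof.* Take $Q$ and $e_0$ from Proposition 4.3 at $\zeta$ with $\epsilon=1/2$, and put $c=\mu(Q)/2$. By Lemma 7.3 and (P), there are $N$ and $e_1\in(0,e_0]$ such that $P(z^N\in Q)\ge c$ for every $e_1$-optimal process.

Let $0<e=\operatorname{osc}(v-V)\le e_1$. The function $\Psi_f^{n(e)}v-V$ has oscillation at most $e$ on $\Sigma$ and at most $e/2$ on $Q$. Proposition 4.2 gives

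$$\operatorname{osc}\big(\Psi_f^{N+n(e)}v-V\big)\le(1-c/2)\,e.$$

Iterating, we obtain convergence for all $v$ near $V$.

Since $\Psi_f$ is nonexpansive, the set of $v$ for which convergence holds is both open and closed in the convex set $\{\operatorname{Lip}v\le L\}$. It is therefore the whole set. This set is compact modulo constants, so Dini's theorem gives uniformity. □

## 8. Proofs of Theorems 2.1 and 2.2

Consider the game with cost $g$ and duration $\tau$. Put $c_t=\omega_{t+1}/\omega_t$, with $c_t=0$ when $\omega_t=0$. Let $v_t$ be the value of the game that remains after stage $t$, given $\tau>t$. If $\omega_{t+1}=0$, put $v_t=\Psi_g0$. Dynamic programming gives optimal strategies in these games, and

$$v_{t-1}=\Psi_g(c_tv_t),\qquad\operatorname{Lip}v_t\le L.$$

Let $\alpha_t,\beta_t$ be the mixed actions of a $(g,\tau,\delta)$-good pair at stage $t$, and put $b_t=((g+c_tv_t)(az^{t-1}))_a$. Either player may keep the given strategy before stage $t$, use a best reply for $b_t$ at stage $t$, and play optimally afterwards. Each of these two deviations gains at most $\delta$. Adding the two inequalities, we get

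$$\omega_t\,E\operatorname{gap}(b_t;\alpha_t,\beta_t)\le2\delta.$$

Consequently,

$$E\operatorname{gap}\big(B(z^{t-1});\alpha_t,\beta_t\big)\le\frac{2\delta}{\omega_t}+\|g-f\|+\operatorname{osc}(c_tv_t-V). \tag{8.1}$$

**LEMMA 8.1.** *Let $f$ have a unique bias, and let $\epsilon>0$. The right side of (8.1) tends to zero as $\delta\to0$ and $g\to f$, uniformly over all $\delta$-diffuse durations and all $t$ with $\omega_t\ge\epsilon$.*

*Proof.* Let $\delta<1$, $m_t=P(\tau=t)$ and $e_t=\operatorname{osc}(v_{t-1}-v_t)$. Then $m_t\le\delta$, and

$$e_t\le c_te_{t+1}+L|c_t-c_{t+1}|,\qquad\omega_t(c_{t+1}-c_t)=m_t-m_{t+1}-m_t(1-c_{t+1}).$$

If $\omega_{t+1}\ge\sqrt\delta$, then $1-c_{t+1}\le\sqrt\delta$. The remaining indices $t$ satisfy $\sum m_t\le\sqrt\delta+\delta$. Hence

$$\omega_te_t\le L\sum_{s\ge t}\omega_s|c_s-c_{s+1}|\le4L\sqrt\delta.$$

If $\omega_t\ge\epsilon$, we also have $1-c_t\le\delta/\epsilon$. Thus $\operatorname{osc}(\Psi_fv_t-v_t)\to0$ uniformly. Every limit of such functions $v_t$, modulo constants, is a bias of $f$ and therefore equals $V$. Compactness completes the proof. □

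*Proof of Theorem 2.1.* Almost every $f=f_\xi$ satisfies the conclusions of Sections 5–7. Let $\mu_f=\mu$, and take $p$ from Lemma 7.3. For a cycle, $p$ is its period. A trivial tail field implies mixing, while $p>1$ gives a nontrivial cyclic factor. Together with Lemma 6.5, this proves (1).

Since $\nu_{t-j}=T^j\nu_t$, the left side of (2.2) is a continuous function of $\nu_t$. It vanishes on $\operatorname{conv}\{\mu^i\}$. By Lemma 7.3, it is at most $\epsilon/2$ on $\mathcal A_N$ for some $N\ge p$. By (P), there is $e>0$ such that (2.2) holds whenever the expected gaps at the stages $t-N+1,\dots,t$ are at most $e$. Since $\omega_t$ is nonincreasing, (8.1) and Lemma 8.1 give (2).

Let $p=1$ and $\tau=n$. By Lemma 7.4, choose $n_1\ge1$ so that $\operatorname{osc}(\Psi_f^{n_1}v-V)\le e/2$ whenever $\operatorname{Lip}v\le L$. For $t\le n-n_1$ we have $\omega_t=c_t=1$ and $v_t=\Psi_g^{n_1}v$ for such a $v$. The right side of (8.1) is then at most

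$$2\delta+(n_1+1)\|g-f\|+e/2.$$

This is at most $e$ when $\delta$ and $U$ are small. Taking $n_0=\max\{N,n_1\}$ proves (3). □

*Proof of Theorem 2.2.* For $f\in\mathfrak L$, let $K(f)$ be the set of pairs $(V,\mu)$ in which $V$ is a normalized bias and $\mu$ is an optimal invariant measure for $V$. Give it the uniform distance in $V$ and the distance $W$ in $\mu$.

If $f_k\to f$, then by the Arzelà–Ascoli theorem and (3.2), any sequence of points of $K(f_k)$ has a limit point in $K(f)$. So the sets $\{f:\operatorname{diam}K(f)<1/m\}$ are open. Let $\mathfrak F$ be their intersection. By Proposition 5.1 and Lemma 7.2, it contains almost every member of each family (2.1). It is therefore dense. This proves (1).

Let $f\in\mathfrak F$, so that $\mu_f$ is ergodic. Put

$$F_k(z)=W\Big(k^{-1}\sum_{j<k}\delta_{T^jz},\ \mu_f\Big).$$

This function is continuous, and $\int F_k\,d\mu_f<\epsilon/4$ for some $k$. By convexity of $W$,

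$$F_N(z^N)\le\frac1N\sum_{t=1}^NF_k(z^t)+\frac kN.$$

The averages $N^{-1}\sum_{t\le N}\nu_t$ tend to $\mu_f$ uniformly over optimal processes. So for some $N$ we have $\int F_N\,d\nu\le\epsilon/2$ for all $\nu\in\mathcal A_N$. With $n_0=N$, the left side of (2.3) equals $\int F_N\,d\nu_t$. Assertion (2) now follows from (P), (8.1) and Lemma 8.1.

Finally, apply Proposition 4.2 with all $v_t$ equal to a bias of $g$, and let $n\to\infty$. It shows that $\lambda(g)-\lambda(f)$ lies between the integrals of $g-f$ against two limits of averaged laws of $e$-optimal processes. As $g\to f$ we have $e\to0$, so both limits tend to $\mu_f$ in the distance $W$. This proves (3). □

## 9. Two examples

**Example 9.1.** *Ties can persist in the support of the turnpike.* Let $\theta=3/4$, let $Y$ be a point, and let $X=\{0,1\}$. The outcome is $(x,s)$, where chance chooses $s=0$ with a small probability $\kappa$, and $s=\pm1$ with equal probabilities otherwise. Write $z_i=(x_i,s_i)$. Put $S(z)=1$ if $s_0\ne0$, and $S(z)=\sum_{i\ge1}\theta^is_i$ if $s_0=0$. Let $f(z)=x_0S(Tz)$.

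Let $V$ be a bias of any $g$ with $\|g-f\|\le\kappa$. Using the same actions from two histories with the same $s_0$ gives

$$|V(z)-V(z')|\le C(\kappa+1_{\{s_0=0\}})\,d(z,z').$$

So the excess cost of action $1$ over action $0$ is $S+\varphi$, with $\|\varphi\|\le C\kappa$. In particular, only action $0$ is optimal when $s_0\ne0$. Hence the support of every optimal invariant measure contains the set $K$ of histories with all $x_i=0$, $s_0=0$, and $s_i=\pm1$ for $i\ge1$.

Choose the signs successively. Let $r_n$ be $\sum_{1\le i<n}\theta^is_i$ plus the value of $\varphi$ at a point of $K$ with the signs already chosen. Give $s_n$ the sign opposite to that of $r_n$. If $|r_n|\le2\theta^n$, then $|r_{n+1}|\le(1+C\kappa)\theta^n\le2\theta^{n+1}$. The limit point is a tie in $K$.

**Example 9.2.** *The condition $p=1$ in Theorem 2.1(3) cannot be dropped.* Let $Y$ be a point, let $X=A=\{0,1\}$, and let the outcome be the action. Put

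$$f(z)=1_{\{z_0=z_1\}}+10(z_0-z_1)-\frac{1-\theta}{2}\sum_{i\ge0}\theta^i1_{\{z_i=z_{i+1}\}}.$$

Start from an alternating history, and choose $n$ so that alternation would end with the outcome $1$. For every $g$ near $f$, an optimal play alternates except for exactly one repetition, say at stage $s$. Moving the repetition two stages earlier lowers the cost by an amount of order $\theta^{n-s}$. So a repetition near $n/2$, of the appropriate parity, is optimal up to $O(\theta^{n/2})$. For large $n$ this play is $(g,n,\delta)$-good, and for small $\epsilon$ it violates (2.2) in the middle of the interval.
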